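\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lm}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{How flat must the spectrum be?\\ Sharp thresholds for quasiconvexity of ridge cross-validation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalty in ridge regression is commonly chosen by minimizing the leave-one-out cross-validation loss. When can a local search be trusted with this task? Stephenson, Frangella, Udell and Broderick showed that the loss is quasiconvex for large samples if the spectrum of the covariates lies in an unspecified neighborhood of a flat one, the leverages decay polynomially, and the responses meet three further assumptions. We replace these hypotheses by one finite-sample inequality on the singular values and rows of the covariate matrix:
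\[
3\max_n\|x_n\|+\sqrt{6s_{\max}^2-5s_{\min}^2}\le 2s_{\min}.
\]
It implies quasiconvexity for every response vector, and every point of its boundary is sharp. Its two extremes are leverage $1/9$ and squared condition number $3/2$. For less flat spectra, we find the exact signal-to-noise ratio that guarantees quasiconvexity at small leverage. As a consequence, the largest singular value ratio allowed by the original assumptions is $\sqrt2$. Finally, for designs with i.i.d.\ entries, quasiconvexity for all responses has a phase transition at $36$ observations per covariate.
\end{abstract}

\section{Introduction}

Ridge regression has one hyperparameter, and leave-one-out cross-validation (LOOCV) gives a closed-form criterion for choosing it \citep{allen,golub}. The global minimizer of this criterion has asymptotically optimal prediction risk in a broad class of high-dimensional linear models \citep{hastie,patil}. But will an optimizer find it? A natural sufficient property is \emph{quasiconvexity}: the loss never rises and then falls.

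\citet{sfub} showed that the LOOCV loss can fail to be quasiconvex on real data. Their main theorem guarantees quasiconvexity under four asymptotic assumptions, provided that the singular values of the covariate matrix are close enough to equal. The required closeness comes from a continuity argument. It is not quantified and may depend on the data, so the theorem cannot be checked on a given problem. They ask for a sharper characterization.

To our knowledge, theirs is still the strongest quasiconvexity guarantee for this loss. Later work on multiple minima treats other objectives. \citet{yilmaz} explain how unequal feature scales produce several minima of the risk. \citet{timmermans} prove that the stationarity equation for the expected fixed-design risk is a contraction when the noise is small enough. \citet{tew} prove a restricted unimodality result for a Bayesian ridge posterior. The uniform consistency theorems of \citet{hastie} and \citet{patil} control the values of the LOOCV loss, which by itself does not exclude extra local minima.

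Our first contribution is the optimal condition, in terms of the extreme singular values and the largest row norm, for the loss to be quasiconvex for \emph{all} responses (Theorem~\ref{thm:main}). It holds at every sample size. It removes three of the four assumptions of \citet{sfub} and replaces the fourth, polynomial decay of the leverage, by a constant bound. Our second contribution covers arbitrary condition numbers: we find the exact signal-to-noise threshold for quasiconvexity when the leverage is small (Theorem~\ref{thm:snr}). Our third contribution concerns random designs whose dimension is proportional to the sample size (Theorem~\ref{thm:random}). We locate the phase transition for worst-case responses, and we show that responses from a linear model give a quasiconvex loss on both sides of it.

\section{Setup and notation}\label{sec:setup}

Let $X\in\R^{N\times D}$ have rank $D<N$ and rows $x_n$, and let $Y\in\R^N$ have entries $y_n$. For $\lambda>0$ the LOOCV loss is
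\[
\cL(\lambda)=\sum_{n=1}^N\big(y_n-x_n^T\hat\theta_{\setminus n}(\lambda)\big)^2,\qquad
\hat\theta_{\setminus n}(\lambda)=\operatorname*{argmin}_\theta\sum_{i\ne n}(y_i-x_i^T\theta)^2+\lambda\|\theta\|^2 .
\]
Put $H=X(X^TX+\lambda I)^{-1}X^T$, $M=I-H$, $r=MY$ and $m_n=M_{nn}$. The classical shortcut formula \citep{allen,golub} is
\begin{equation}\label{eq:press}
\cL(\lambda)=\sum_n r_n^2/m_n^2 .
\end{equation}
Let $X=USV^T$ be the thin singular value decomposition, with singular values $s_d$, and let $u_n$ be the rows of $U$. The leverages are $h_n=\|u_n\|^2$. We describe $X$ by
\[
\kappa=\frac{s_{\max}^2}{s_{\min}^2},\qquad h=\max_n h_n,\qquad \rho=\frac{\max_n\|x_n\|}{s_{\min}},\qquad\text{so that}\quad h\le\rho^2\le\kappa h .
\]
With the least-squares residual $e=Y-UU^TY$, we measure signal and noise by
\[
B=\|U^TY\|^2,\qquad W=\sum_n h_ne_n^2 .
\]

A function on an interval is \emph{quasiconvex} if its sublevel sets are intervals. This fails exactly when its value at some point exceeds its values at a point to the left and a point to the right. Hence a smooth function that is not quasiconvex has a stationary point with nonpositive second derivative. Like \citet{sfub}, we prove quasiconvexity by excluding such points. We also use their observation that rescaling $X$, rescaling $Y$, or changing $V$ has no effect on quasiconvexity.

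Call the data \emph{standardized} if $Y$ and the columns of $X$ have mean zero and the columns have unit variance. Our guarantees do not require this. Our deterministic counterexamples satisfy it.

For comparison, we recall the main theorem of \citet{sfub}. Its proof fixes $U$ and $Y$ and perturbs $S$ away from $I$, where the least-squares coefficient is $b=U^TY$. We state its assumptions in that normalization. As $N\to\infty$:
\begin{itemize}
\item[(A1)] $\|e\|^2=O(N)$;
\item[(A2)] $B=O(1)$;
\item[(A3)] $h=O(N^{-p})$ for some $p>1/2$;
\item[(A4)] $B-\sum_nh_n(u_n^Tb)^2-2W$ is positive and $\Theta(1)$.
\end{itemize}
The conclusion is that, for large $N$, the loss is quasiconvex for all $S$ in some neighborhood of $I$.

\section{A sharp condition that makes $\cL$ quasiconvex for every response}

We begin by showing that no assumption on $Y$ is needed.

\begin{thm}\label{thm:main}
\textup{(a)} Suppose that
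\begin{equation}\label{eq:main}
3\rho+\sqrt{6\kappa-5}\le2 .
\end{equation}
Then $\cL$ is quasiconvex on $(0,\infty)$ for every $Y\in\R^N$. Unless $\cL$ is constant, $\cL''>0$ at every stationary point. So there is at most one such point, and it is the global minimizer.

\textup{(b)} Suppose that $\kappa_0\ge1$ and $\rho_0>0$ satisfy $3\rho_0+\sqrt{6\kappa_0-5}>2$. Then there are standardized data with $\kappa=\kappa_0$ and $\rho^2\le\kappa h<\rho_0^2$ for which $\cL$ is not quasiconvex.
\end{thm}
\begin{proof}[Proof sketch]
At a stationary point, the change in the residuals $r_n$ balances the change in the denominators $m_n$. This balance bounds each term of $\cL''$ by a multiple of one weighted squared norm of $Hr$, with coefficients free of $Y$. The resulting inequality is tightest as $\lambda\to\infty$. There it is approached by putting the signal in the weakest singular direction and the leverage in the strongest ones. Appendix~\ref{app:main} has the full proof.
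\end{proof}

Substituting $\rho\le\sqrt{\kappa h}$ into \eqref{eq:main} and solving for $\sqrt\kappa$ gives the optimal neighborhood of the flat spectrum at each leverage.

\begin{cor}\label{cor:lev}
If $h\le h_0\le1/9$ and
\[
\frac{s_{\max}}{s_{\min}}\le\frac{3}{2\sqrt{h_0}+\sqrt{6-5h_0}},
\]
then $\cL$ is quasiconvex for every $Y$. For no $h_0\in(0,1/9]$ can the right side be increased. No leverage bound larger than $1/9$ suffices, even when all singular values are equal.
\end{cor}

The sharpness claims are Theorem~\ref{thm:main}(b) with $\rho_0^2=\kappa_0h_0$. Since (A3) gives $h\to0$, the corollary implies the theorem of \citet{sfub} without (A1), (A2) or (A4), and with a neighborhood independent of $N$, $U$ and $Y$.

\section{What happens when the spectrum is far from flat?}

Once $\kappa\ge3/2$, no leverage bound protects against all responses. A strong enough signal does restore quasiconvexity. We first give an explicit test, proved in Appendix~\ref{app:main}.

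\begin{prop}\label{prop:test}
If $B>0$ and $\kappa\big(\sqrt h+\sqrt{W/B}\big)\le1/4$, then $\cL$ is quasiconvex.
\end{prop}

At small leverage we can say exactly how large $B/W$ must be. For $\kappa>3/2$ and $\lambda>0$, put
\begin{equation}\label{eq:ab}
\alpha=\frac1{1+\lambda},\qquad\beta=\frac{\kappa}{\kappa+\lambda}.
\end{equation}
Let $\ell_\lambda$ be the affine function that agrees with $f(t)=1/(t(1-t)^2)$ at $\alpha$ and $\beta$, and define
\begin{equation}\label{eq:Psi}
\Psi(\kappa)=\sup\big\{\tau(1-\tau)\,\ell_\lambda(\mu):\ \lambda>0,\ \ \alpha\le\mu\le2\tau/3,\ \ \tau\le\beta\big\}.
\end{equation}

\begin{thm}\label{thm:snr}
Let $\kappa_0>3/2$.

\textup{(a)} For each $\Gamma>\Psi(\kappa_0)$ there is an $h_0>0$, depending only on $\kappa_0$ and $\Gamma$, such that $\cL$ is quasiconvex whenever $\kappa\le\kappa_0$, $h\le h_0$ and $B\ge\Gamma W$.

\textup{(b)} For each $\Gamma<\Psi(\kappa_0)$ there is a sequence of standardized data sets with $N\to\infty$, $D=3$, $\kappa=\kappa_0$, $h=4/N$ and $\|e\|^2=O(N)$ for which $\cL$ is not quasiconvex. Along it, $B$ and $W$ are positive constants with $B>\Gamma W$.

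\textup{(c)} We have $\Psi(\kappa_0)\ge\kappa_0$, with equality for $3/2<\kappa_0\le36$. As $\kappa_0\to\infty$, $\Psi(\kappa_0)/\kappa_0^2\to0.0185\ldots$.
\end{thm}
\begin{proof}[Proof sketch]
At small leverage, $\cL$ and two derivatives are close to those of a function that is linear in two measures on the spectrum, one for signal and one for noise. Maximizing $B/W$ subject to the existence of a local maximum is then a moment problem. Its solution puts the signal at the ends of the spectrum and the noise at a single point. See Appendix~\ref{app:snr}.
\end{proof}

Thus, for singular value ratios between $\sqrt{3/2}$ and $6$, the threshold is simply $B/W=\kappa$. Parts (b) and (c) also show that the requirement $B/W\gtrsim\kappa^2$ in Proposition~\ref{prop:test} has the right order. We can now determine how much the original assumptions allow.

\begin{cor}\label{cor:sqrt2}
Assume \textup{(A2)}, \textup{(A4)} and $h\to0$. For all large $N$, the loss is quasiconvex for every spectrum with $s_{\max}/s_{\min}\le\sqrt2$. The constant $\sqrt2$ cannot be increased, even under \textup{(A1)--(A4)}.
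\end{cor}
\begin{proof}
For some constants $0<c<C$, eventually $B-2W\ge c$ and $B\le C$. Hence $B\ge\Gamma W$ with $\Gamma=2/(1-c/C)>2=\Psi(2)$, and Theorem~\ref{thm:snr}(a) applies. If $\kappa_0>2$, use part (b) with $\Gamma=2$. That sequence satisfies (A1)--(A3). It satisfies (A4) because $\sum_nh_n(u_n^Tb)^2\le hB\to0$.
\end{proof}

\section{The thresholds in practice}

We now evaluate the guarantees in some concrete settings.

\textbf{How much room does Theorem~\ref{thm:main} leave?} Corollary~\ref{cor:lev} gives the following values, rounded down.
\begin{center}
\begin{tabular}{lccccc}
\toprule
leverage bound & $1/9$ & $0.05$ & $0.01$ & $0.001$ & $\to0$\\
largest $s_{\max}/s_{\min}$ & $1$ & $1.054$ & $1.136$ & $1.194$ & $1.224$\\
\bottomrule
\end{tabular}
\end{center}
\citet{sfub} report simulations with a flat spectrum and $N\le30$ that suggest (A1) is needed. These do not conflict with our result. At the dimension $D=5$ of their other simulations, $N\le30$ forces $h\ge D/N\ge1/6$.

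\textbf{What if the covariates are correlated or the model is wrong?} In fixed dimension, second moments suffice.

\begin{cor}
Let $(x_n,y_n)$ be i.i.d.\ in $\R^D\times\R$ with finite second moments. Suppose $\mathbb E[x_1x_1^T]$ is invertible and $\mathbb E[x_1y_1]\ne0$. Then almost surely $\cL$ is quasiconvex for all large $N$.
\end{cor}
\begin{proof}
By the strong law, $s_{\min}^2/N$, $\kappa$, $B/N$ and $\|Y\|^2/N$ have finite positive limits, and $\max_{n\le N}\|x_n\|^2=o(N)$. So $h\to0$ and $W/B\le h\|Y\|^2/B\to0$. Apply Proposition~\ref{prop:test}.
\end{proof}

\textbf{What if $D$ is proportional to $N$?} The sub-Gaussian corollary of \citet{sfub} assumes (A3), (A4), a linear model, and small noise. When $D/N$ has a positive limit, (A3) fails and the spectrum does not flatten. The next result covers this regime.

\begin{thm}\label{thm:random}
Let the entries of $X$ be i.i.d.\ from a fixed sub-Gaussian law with mean $0$ and variance $1$, and let $D/N\to\gamma\in[0,1)$. Each of the following holds with probability tending to one.

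\textup{(a)} If $\gamma<1/36$, then $\cL$ is quasiconvex for all $Y\in\R^N$ simultaneously.

\textup{(b)} If $\gamma>1/36$, then $\cL$ is not quasiconvex for some $Y\in\R^N$.

\textup{(c)} For any $\gamma\in[0,1)$, $\cL$ is quasiconvex for $Y=X\theta^*+\sigma\varepsilon$. Here $\varepsilon\sim\mathcal N(0,I_N)$ is independent of $X$, and $\theta^*\in\R^D$ and $\sigma\ge0$ are arbitrary deterministic sequences.
\end{thm}
\begin{proof}[Proof sketch]
The $m_n$ become equal, so $\cL$ approaches generalized cross-validation, as in \citet{hastie}. We extend this to two derivatives, uniformly in $Y$ and up to both ends of the range of $\lambda$. The worst-case curvature at a stationary point has the sign of $3(1-\sqrt\gamma)^2-2-3\gamma=1-6\sqrt\gamma$. See Appendix~\ref{app:random}.
\end{proof}

\section{Discussion}

Near a flat spectrum, quasiconvexity of the LOOCV loss can be certified from the covariates alone, and \eqref{eq:main} is the best certificate based on $\kappa$ and $\rho$. Farther away, at small leverage, the deciding quantity is $B/W$. These thresholds are sharp in the worst case. A particular data set outside them may still have a quasiconvex loss. We close with two open problems.

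\textbf{The full phase diagram.} We have found the boundary in $(\kappa,h)$ with no restriction on the signal, and in $(\kappa,B/W)$ as $h\to0$. What is the boundary in all three parameters? Our $h_0$ in Theorem~\ref{thm:snr} comes from compactness, and the constant in Proposition~\ref{prop:test} is not optimized.

\textbf{More covariates than observations.} When $X$ has rank $N$, all leverages equal one and \eqref{eq:main} cannot hold. A guarantee there would need a different measure of how evenly the rows share the spectrum.

\appendix

\section{Proofs of Theorem~\ref{thm:main} and Proposition~\ref{prop:test}}\label{app:main}

Rescale so that $s_{\min}=1$. Put $k=\kappa-1$ and $\phi(x)=(1-x)(1-3x)$. Squaring shows that \eqref{eq:main} is equivalent to
\begin{equation}\label{eq:equiv}
\rho\le1/3\quad\text{and}\quad 2k\le\phi(\rho).
\end{equation}

\subsection{Curvature at a stationary point}

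Fix $\lambda>0$, take $\alpha,\beta$ from \eqref{eq:ab}, and put $\omega=1-\beta$. Then
\begin{equation}\label{eq:ids}
\beta-\alpha=k\alpha\omega,\qquad 1-\alpha=\omega(1+k\alpha),\qquad\beta(1-\alpha)=\kappa\alpha\omega .
\end{equation}
Define $p_n=(HM)_{nn}/m_n$ and $q_n=(H^2M)_{nn}/m_n$. The nonzero eigenvalues of $H$ lie in $[\alpha,\beta]$, and $(X^TX+\lambda I)^{-1}\preceq\alpha I$. Therefore
\begin{equation}\label{eq:diag}
H_{nn}\le\alpha\rho^2,\qquad \omega H_{nn}\le m_np_n\le(1-\alpha)H_{nn},\qquad q_n\le\beta p_n .
\end{equation}
Let $P=\diag(p_n)$, $Q=\diag(q_n)$ and $E=\diag(m_n^{-2}-1)\succeq0$. We use the weighted inner product $\langle a,a'\rangle_*=a^T(I+E)a'$ and its norm $\|\cdot\|_*$, which dominates the Euclidean norm. Set
\[
g=Hr,\qquad G=\|g\|_*,\qquad T=\langle r,Pr\rangle_* .
\]

\begin{lm}\label{lm:curv}
Suppose that $\rho\le1/3$, $\cL$ is not constant, and $\cL'(\lambda)=0$. Then $G>0$. With $v=\sqrt{\alpha\omega T}/G$, $\zeta=\|Pr\|_*/G$ and $c=2.01$, we have
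\begin{align}
v^2&\le\omega+c\alpha\rho v,\label{eq:i}\\
\zeta^2&\le\rho^2v^2\,\frac{1+k\alpha}{1-\alpha/9},\label{eq:ii}\\
\frac{\lambda^2\cL''(\lambda)}{2G^2}&\ge\phi(\zeta)-2k\,(v^2+c\alpha\rho v).\label{eq:iii}
\end{align}
\end{lm}
\begin{proof}
Since $M=(I+XX^T/\lambda)^{-1}$, replacing $\lambda$ by $\lambda/(1+\epsilon)$ replaces $M$ by $M(I+\epsilon H)^{-1}$. Up to $O(\epsilon^3)$, the vector $r$ becomes $r-\epsilon g+\epsilon^2Hg$, and $m_n$ becomes $m_n(1-\epsilon p_n+\epsilon^2q_n)$. By \eqref{eq:press},
\[
\cL\Big(\frac\lambda{1+\epsilon}\Big)=\big\|r+\epsilon(Pr-g)+\epsilon^2(Hg-Pg+P^2r-Qr)\big\|_*^2+O(\epsilon^3).
\]
At a stationary point, the coefficients of $\epsilon$ and $\epsilon^2$ give
\begin{align}
T&=\langle r,g\rangle_*,\label{eq:stat}\\
\tfrac12\lambda^2\cL''&=G^2-4\langle Pr,g\rangle_*+3\|Pr\|_*^2+2\langle r,Hg\rangle_*-2\langle r,Qr\rangle_* .\label{eq:second}
\end{align}

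Suppose $g=0$. Then $MHY=0$, so $HY=0$ and $r=Y$. Also $T=0$, and $p_n>0$ whenever $x_n\ne0$. Hence $x_ny_n=0$ for all $n$. Every leave-one-out fit then vanishes for every penalty, and $\cL$ is constant. So $G>0$.

We next bound $Er$. Since $m_n\in[8/9,1]$, we have $(1+m_n)^2/m_n\le289/72<c^2$. By \eqref{eq:diag},
\[
E_{nn}^2=\frac{H_{nn}(1+m_n)^2}{m_n}\cdot\frac{H_{nn}}{m_n^3}\le c^2\alpha\rho^2\cdot\frac{p_n}{\omega m_n^2}.
\]
Multiplying by $r_n^2$ and summing gives $\|Er\|^2\le c^2\rho^2\alpha T/\omega$, that is,
\begin{equation}\label{eq:Er}
\omega\|Er\|\le c\rho vG .
\end{equation}
Because $\alpha H\preceq H^2$, equation \eqref{eq:stat} gives $T=r^THr+(Er)^Tg\le G^2/\alpha+\|Er\|G$. Multiplying by $\alpha\omega/G^2$ proves \eqref{eq:i}.

Next, $\|Pr\|_*^2\le T\max_np_n$, and $p_n\le(1-\alpha)\alpha\rho^2/(1-\alpha/9)$ by \eqref{eq:diag}. With \eqref{eq:ids}, this proves \eqref{eq:ii}.

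By Cauchy--Schwarz, the first three terms on the right of \eqref{eq:second} sum to at least $G^2\phi(\zeta)$. We have $\langle r,Qr\rangle_*\le\beta T$. Moreover,
\[
\langle r,Hg\rangle_*=\alpha T+r^T(H-\alpha I)Hr+(Er)^T(H-\alpha I)g\ \ge\ \alpha T-(\beta-\alpha)\|Er\|G,
\]
since $(H-\alpha I)H\succeq0$ and $g$ lies in the range of $H$. So the last two terms of \eqref{eq:second} sum to at least $-2k\alpha\omega(T+\|Er\|G)$. Now \eqref{eq:Er} gives \eqref{eq:iii}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Assume \eqref{eq:equiv} and that $\cL$ is not constant, and let $\lambda$ be stationary. We have $\kappa\le2-3\rho$, so $\rho\sqrt\kappa\le\rho(2-3\rho)\le1/3$. Put $\tilde v=v\sqrt{1+k\alpha}$. Multiplying \eqref{eq:i} by $1+k\alpha\le\kappa$ and using \eqref{eq:ids} gives
\[
\tilde v^2\le1-\alpha+0.67\,\alpha\tilde v .
\]
This is impossible if $\tilde v\ge1$. Hence $v\le\tilde v<1$ and
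\[
\tilde v^2\le1-0.33\,\alpha\le(1-\alpha/5)(1-\alpha/9).
\]
By \eqref{eq:ii}, $\zeta\le\rho\sqrt{1-\alpha/5}\le\rho(1-\alpha/10)$. Since $\phi'\le-2$ on $[0,1/3]$,
\[
\phi(\zeta)\ge\phi(\rho)+\alpha\rho/5 .
\]
From \eqref{eq:i}, $\omega\le1-\alpha$ and $v<1$, we also get $v^2+c\alpha\rho v\le1-\alpha+4.02\,\alpha\rho$. Insert these bounds and $2k\le\phi(\rho)$ into \eqref{eq:iii}:
\[
\frac{\lambda^2\cL''(\lambda)}{2G^2}\ge\alpha\Big[\frac\rho5-\phi(\rho)(4.02\rho-1)\Big].
\]
If $4.02\rho\le1$, the bracket is positive. Otherwise $\phi(\rho)\le1-3\rho$ shows that it is at least $12.06\rho^2-6.82\rho+1$. This quadratic is positive because $6.82^2<4\cdot12.06$.

Thus $\cL''>0$ at every stationary point. Two such points would have a local maximum between them, so $\cL'$ vanishes at most once, and it changes from negative to positive there. \qed

\subsection{Proof of Theorem~\ref{thm:main}(b)}

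Since $(\kappa_0,\rho_0)$ violates \eqref{eq:equiv}, there is an $x$ with $0<x<\min(\rho_0,1)$ and $\phi(x)<2(\kappa_0-1)$. Indeed, take $x$ just above $1/3$ if $\rho_0>1/3$, and just below $\rho_0$ otherwise.

Let $J$ be a large power of two. A Hadamard matrix provides orthonormal vectors $\chi_1,\dots,\chi_{J-1}\in\R^J$ with mean zero and entries $\pm J^{-1/2}$. Put $N=2J$, $D=1+\lfloor Jx^2/\kappa_0\rfloor$ and $\delta=\sqrt{1-1/J}$. Then $2\le D\le J-1$. In two blocks of length $J$, define the columns of $U$ and a family of responses by
\[
U_{\cdot1}=(\delta\chi_1,\ J^{-1/2}\chi_1),\qquad U_{\cdot d}=(\chi_d,\ 0)\quad(2\le d\le D),\qquad Y=\big(\eta\chi_1,\ \sqrt J(1-\delta\eta)\chi_1\big).
\]
Take $s_1^2=1$ and $s_d^2=\kappa_0$ for $d\ge2$. Then $\kappa=\kappa_0$ and $\kappa h\to x^2<\rho_0^2$. All these vectors have mean zero. By the Schur--Horn theorem, some orthogonal $V$ makes the diagonal of $VS^2V^T$ constant. With this $V$, a multiple of $X$ is standardized.

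Let $K=XX^T$, and let $\Delta_j$ be the diagonal part of $K^j$. We have $KY=U_{\cdot1}$ and $Y^TKY=\|KY\|^2=1$. Expanding \eqref{eq:press} in $s=1/\lambda$, with $M=I-sK+s^2K^2+O(s^3)$, gives $\cL=\|Y\|^2+2L_1s+L_2s^2+O(s^3)$, where
\[
L_1=Y^T\Delta_1Y-1,\qquad L_2=3-4Y^T\Delta_1KY+3\|\Delta_1Y\|^2-2Y^T\Delta_2Y .
\]
On the first block, $\Delta_1$ and $\Delta_2$ are scalars that tend to $x^2$ and $\kappa_0x^2$. On the second block both equal $J^{-2}$, while that block of $Y$ has squared norm $O(J)$ for bounded $\eta$. Hence, as polynomials in $\eta$,
\[
L_1\to x^2\eta^2-1,\qquad L_2\to3-4x^2\eta+3x^4\eta^2-2\kappa_0x^2\eta^2 .
\]
So $L_1$ has a simple root $\eta_J\to1/x$, and at this root $L_2\to\phi(x)-2(\kappa_0-1)<0$.

Fix a large $J$. At $\eta=\eta_J$ we have $\cL<\|Y\|^2$ at some $s=\bar s>0$. Move $\eta$ slightly so that this inequality persists and $L_1>0$. As $s$ increases from $0$, the loss now starts at $\|Y\|^2$, rises above that value, and is below it at $\bar s$. It is not quasiconvex. \qed

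\subsection{Proof of Proposition~\ref{prop:test}}

We have $\sqrt\kappa\rho\le\kappa\sqrt h\le1/4$, so Lemma~\ref{lm:curv} applies at any stationary point of a nonconstant $\cL$. Write $r=e+\tilde r$ with $\tilde r=MUU^TY$. Then $\|g\|\ge\alpha\|\tilde r\|\ge\alpha\omega\sqrt B$. By \eqref{eq:ids}, $(HM)_{nn}\le\kappa\alpha\omega h_n$. Since $m_n^{-3/2}\le(9/8)^{3/2}<1.2$, the triangle inequality gives
\[
\sqrt T\le1.2\sqrt{\kappa\alpha\omega}\,\big(\sqrt W+\sqrt h\,\|\tilde r\|\big).
\]
Therefore $\sqrt\kappa\,v\le1.2\,\kappa(\sqrt{W/B}+\sqrt h)\le0.3$. By \eqref{eq:ii}, $\zeta\le0.25\cdot0.3\cdot\sqrt{9/8}<0.08$, so $\phi(\zeta)\ge1-4\zeta>0.68$. Also $2k(v^2+c\alpha\rho v)\le2(0.09+2.01\cdot0.075)<0.49$. So $\cL''>0$ by \eqref{eq:iii}. \qed

\section{Proof of Theorem~\ref{thm:snr}}\label{app:snr}

Rescale so that $a_d=s_d^2\in[1,\kappa_0]$. To include both ends of the range of $\lambda$, use $z=1/(1+\lambda)\in[0,1]$ and
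\begin{equation}\label{eq:t}
t_a(z)=\frac a{a+\lambda}=\frac{az}{1-z+az}.
\end{equation}
This is smooth in $(a,z)\in(0,\infty)\times[0,1]$. With $b=U^TY$ and $w_d=\sum_nu_{nd}^2e_n^2$, define the measures $\mathsf b=\sum_db_d^2\delta_{a_d}$ and $\mathsf w=\sum_dw_d\delta_{a_d}$. Their masses are $B$ and $W$. For any two finite measures on $[1,\kappa_0]$, put
\[
F=\int(1-t_a)^2\,d\mathsf b(a)+2\int t_a\,d\mathsf w(a).
\]
This is a heteroskedastic form of the $C_p$ criterion of \citet{mallows}. We first prove two lemmas about it.

\begin{lm}\label{lm:approx}
If $h\le1/2$, then, as functions of $z$,
\[
\big\|\cL-\|e\|^2-F\big\|_{C^2[0,1]}\le C\sqrt h\,(B+W),
\]
where $C$ depends only on $\kappa_0$.
\end{lm}
\begin{proof}
Write $r=e+\tilde r$, where $\tilde r=U\diag(1-t_{a_d})b$ is orthogonal to $e$. We have $H_{nn}=\sum_du_{nd}^2t_{a_d}$ and $E_{nn}=(1-H_{nn})^{-2}-1$. By \eqref{eq:press},
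\[
\cL-\|e\|^2-F=\sum_n(E_{nn}-2H_{nn})e_n^2+2\sum_nE_{nn}e_n\tilde r_n+\sum_nE_{nn}\tilde r_n^2 .
\]
In $C^2[0,1]$, both $H_{nn}$ and $E_{nn}$ are $O(h_n)$, and $E_{nn}-2H_{nn}$ is $O(h_n^2)$. The vector $\tilde r$ and its first two derivatives have norm $O(\sqrt B)$. So the three sums are $O(hW)$, $O(\sqrt{hWB})$ and $O(hB)$ in $C^2[0,1]$, using Cauchy--Schwarz for the second.
\end{proof}

\begin{lm}\label{lm:moment}
Let $\mathsf b,\mathsf w$ be measures on $[1,\kappa_0]$ with masses $B,W$ satisfying $B>\Psi(\kappa_0)W$. Then $F''(z)>0$ at every $z\in[0,1]$ with $F'(z)=0$.
\end{lm}
\begin{proof}
We use $\Psi(\kappa_0)\ge\kappa_0$, which is proved independently in part (c) below. It gives $F'(0)/2=\int a\,d\mathsf w-\int a\,d\mathsf b\le\kappa_0W-B<0$. At $z=1$ we have $F'/2=\int a^{-1}d\mathsf w$. If this vanishes, then $\mathsf w=0$ and $F''(1)=2\int a^{-2}d\mathsf b>0$.

In the interior, let a dot denote the derivative in $\log(1/\lambda)$, and write $t=t_a$. Then $\dot t=t(1-t)$, so stationarity means
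\[
\int t(1-t)^2\,d\mathsf b=\int t(1-t)\,d\mathsf w=:Z>0 .
\]
Let $\mu$ and $\tau$ be the means of $t$ under the probability measures $t(1-t)^2\mathsf b/Z$ and $t(1-t)\mathsf w/Z$. Both lie in $[\alpha,\beta]$, defined by \eqref{eq:ab} with $\kappa_0$. Differentiating again,
\begin{equation}\label{eq:Fdd}
\ddot F/2=\int t(1-t)(1-2t)\,d\mathsf w-\int t(1-t)^2(1-3t)\,d\mathsf b=Z(3\mu-2\tau).
\end{equation}
The function $f(t)=t^{-1}+(1-t)^{-1}+(1-t)^{-2}$ is convex, so $f\le\ell_\lambda$ on $[\alpha,\beta]$. Averaging under the first probability measure gives $B\le Z\ell_\lambda(\mu)$. Jensen's inequality for $1/(t(1-t))$ under the second gives $W\ge Z/(\tau(1-\tau))$. If $3\mu\le2\tau$, these imply $B\le\Psi(\kappa_0)W$, a contradiction. So $\ddot F>0$.
\end{proof}

\paragraph{Proof of (a).} Suppose the claim fails. Then there are non-quasiconvex problems with $\kappa\le\kappa_0$, $B\ge\Gamma W$ and $h\to0$. If $B=0$, then $W=0$ and $\cL$ is constant by Lemma~\ref{lm:approx}. So we may scale each problem to have $B=1$ and $W\le1/\Gamma$. Each has a point $z_j\in(0,1)$ with $\cL'=0$ and $\cL''\le0$.

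Along a subsequence, $z_j\to z_*\in[0,1]$ and both measures converge weakly. By the smoothness of \eqref{eq:t} and Lemma~\ref{lm:approx}, $\cL-\|e\|^2$ converges in $C^2[0,1]$ to the function $F$ of the limit measures. Then $F'(z_*)=0$ and $F''(z_*)\le0$, contradicting Lemma~\ref{lm:moment}. \qed

\paragraph{Proof of (b).} Choose a feasible $(\lambda,\mu,\tau)$ in \eqref{eq:Psi} with value above $\Gamma$. A small perturbation makes $3\mu<2\tau$. Namely, decrease $\mu$ if $\mu>\alpha$, or increase $\tau$ if $\tau<\beta$. Otherwise keep $(\mu,\tau)=(\alpha,\beta)$ and increase $\lambda$, which increases $\beta/\alpha$.

Write $\mu=(1-p)\alpha+p\beta$, and define $a_*\in[1,\kappa_0]$ by $a_*/(a_*+\lambda)=\tau$. Put
\[
b_1^2=(1-p)f(\alpha),\qquad b_2^2=pf(\beta),\qquad w=\frac1{\tau(1-\tau)} .
\]
With the vectors $\chi_j\in\R^J$ from Appendix~\ref{app:main}, let $U$ have columns $(\chi_1,0)$, $(\chi_2,0)$ and $(0,\chi_1)$. Take squared singular values $1,\kappa_0,a_*$ and
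\[
Y=\big(b_1\chi_1+b_2\chi_2,\ \sqrt{Jw}\,\chi_2\big).
\]
Then $N=2J$, $h=2/J$ and $\|e\|^2=Jw$, and the data can be standardized as before. The measures $\mathsf b=b_1^2\delta_1+b_2^2\delta_{\kappa_0}$ and $\mathsf w=w\delta_{a_*}$ do not depend on $J$, and $B/W=\tau(1-\tau)\ell_\lambda(\mu)>\Gamma$.

The function $F$ is stationary at $\lambda$ with $Z=1$, and \eqref{eq:Fdd} shows that this is a strict local maximum. By Lemma~\ref{lm:approx}, $\cL-\|e\|^2\to F$ uniformly. So $\cL$ is not quasiconvex for large $J$. \qed

\paragraph{Proof of (c).} Write $\kappa$ for $\kappa_0$. The objective in \eqref{eq:Psi} is affine in $\mu$, so only $\mu=\alpha$ and $\mu=2\tau/3$ matter.

\emph{The case $\mu=\alpha$.} Feasibility gives $1-\tau\le1-3\alpha/2\le(1-\alpha)^{3/2}$ and $\tau\le\beta$. Hence
\begin{equation}\label{eq:end}
\tau(1-\tau)f(\alpha)=\frac{\tau(1-\alpha)}{\alpha(1-\tau)}\cdot\frac{(1-\tau)^2}{(1-\alpha)^3}\le\kappa\cdot1 .
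\end{equation}
The choice $\tau=\beta$ is feasible for large $\lambda$, and its value tends to $\kappa$. So $\Psi(\kappa)\ge\kappa$.

\emph{The range $\kappa\le2$.} Feasibility requires $3\alpha\le2\beta$, that is, $\kappa/\lambda\le2\kappa-3$. So $1/(1-\beta)\le2\kappa-2\le\kappa\le2$. Then $\tau\le\beta\le1/2$, and $\tau(1-\tau)f(\beta)\le1/(1-\beta)\le\kappa$. With \eqref{eq:end}, this gives $\Psi(\kappa)=\kappa$.

\emph{The case $\mu=2\tau/3$.} Let $o=\mu/(1-\mu)$, and define $x\in[1/\kappa,1]$ by $\alpha/(1-\alpha)=xo$. The values of $1/(1-t)$ at $\alpha,\mu,\beta$ are $A_1=1+xo$, $A_2=1+o$ and $A_3=1+\kappa xo$. The error of linear interpolation is given by the second divided difference of $f$:
\[
\ell_\lambda(\mu)-f(\mu)=(\mu-\alpha)(\beta-\mu)\Big[\frac1{\alpha\mu\beta}+A_1A_2A_3(1+A_1+A_2+A_3)\Big].
\]
Substitute
\[
(\mu-\alpha)(\beta-\mu)=\frac{o^2(1-x)(\kappa x-1)}{A_1A_2^2A_3},\qquad\alpha\mu\beta=\frac{\kappa x^2o^3}{A_1A_2A_3},\qquad\tau(1-\tau)=\tfrac34\mu(2-3\mu).
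\]
The result is
\begin{equation}\label{eq:exact}
\tau(1-\tau)\ell_\lambda(\mu)=c_0+(1-x)(\kappa x-1)\Big[\frac{c_1}{\kappa x^2}+c_2+c_3(1+x+\kappa x)\Big],
\end{equation}
where, for $\mu\in(0,2/3)$,
\[
c_0=\frac{3(2-3\mu)}{4(1-\mu)^2},\quad c_1=\tfrac34(2-3\mu)(1-\mu)^2,\quad c_2=\frac{3\mu^3(2-3\mu)}{1-\mu},\quad c_3=\frac{3\mu^4(2-3\mu)}{4(1-\mu)^2}.
\]
We have $c_0\le27/16$, which is equivalent to $(1-3\mu)^2\ge0$, and $c_1\le3/2$. Logarithmic differentiation shows that $c_2$ is largest at $(8-\sqrt{10})/9$ and $c_3$ at $\mu_0=(19-\sqrt{73})/18$. The maxima are $0.390\ldots<0.4$ and $c_3^*=0.1251\ldots<0.13$.

Put $\Lambda=(\kappa-1)^2/(4\kappa)$. On $[1/\kappa,1]$ we have $(1-x)(\kappa x-1)\le\Lambda$. Replacing $x$ by $1/(\kappa x)$ gives $(1-x)(\kappa x-1)/(\kappa x^2)\le\Lambda$. Also $(1-x)(\kappa x-1)^2\le\frac{16}{27}(\kappa-1)\Lambda$, and $1+x+\kappa x\le3+(\kappa x-1)$. So \eqref{eq:exact} is at most
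\begin{equation}\label{eq:upper}
\tfrac{27}{16}+\Lambda\Big[c_1+c_2+c_3\big(3+\tfrac{16}{27}(\kappa-1)\big)\Big].
\end{equation}
For fixed $\mu$ this is convex in $\kappa\ge1$, because $(\kappa-1)^2/\kappa$ and $(\kappa-1)^3/\kappa$ are. It therefore suffices to compare it with $\kappa$ at two points.
\begin{itemize}
\item At $\kappa=2$, $\Lambda=1/8$ and the bracket is below $2.4$. So \eqref{eq:upper} is below $2$.
\item At $\kappa=36$, the bracket is at most $c_1+0.4+24c_3<4$. Here we use $c_1\le1/3$ if $\mu\ge1/3$, and $c_3\le1/24$ if $\mu\le1/3$. So \eqref{eq:upper} is below $27/16+1225/36<36$.
\end{itemize}
Thus $\Psi(\kappa)=\kappa$ on $[2,36]$.

Finally, \eqref{eq:end} and \eqref{eq:upper} give $\limsup\Psi(\kappa)/\kappa^2\le4c_3^*/27=0.0185\ldots$. The choice $\mu=\mu_0$, $x=2/3$ fixes $\lambda$, and it is feasible for large $\kappa$ since $\beta\to1$. By \eqref{eq:exact}, it attains this limit. \qed

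\section{Proof of Theorem~\ref{thm:random}}\label{app:random}

Realize the designs as corners of one infinite i.i.d.\ array, and replace $X$ by $X/\sqrt N$. Put $A=X^TX$ and $K=XX^T$. We use the following published facts, in which $c,C$ depend only on the law of the entries.
\begin{itemize}
\item[(F1)] With probability at least $1-2e^{-t^2}$, all $s_d$ lie within $C(\sqrt D+t)/\sqrt N$ of $1$ \citep[Theorem 4.6.1]{vershynin}.
\item[(F2)] For a fixed matrix $\Sigma$, $\Pr(|Nx_n^T\Sigma x_n-\tr\Sigma|>t)\le2\exp(-c\min\{t^2/\|\Sigma\|_F^2,\ t/\|\Sigma\|\})$. This is the Hanson--Wright inequality \citep[Theorem 6.2.1]{vershynin}.
\item[(F3)] If $0<\gamma<1$, the empirical spectral law of $A$ converges almost surely to a law $\pi$ with mean $1$, second moment $1+\gamma$, and support $[a_-,a_+]$, where $a_\pm=(1\pm\sqrt\gamma)^2$ \citep{mp}. The extreme eigenvalues converge almost surely to $a_\pm$ \citep{baiyin}.
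\item[(F4)] If $0<\gamma<1$, the spectral measure of $A$ at any deterministic sequence of unit vectors converges almost surely to $\pi$ \citep[Theorem 1]{bmp}.
\end{itemize}

If $\gamma=0$, then (F1) gives $s_{\min},s_{\max}\to1$ in probability, and (F2) gives $\max_n\|x_n\|^2=O_P((D+\log N)/N)$. So \eqref{eq:main} holds with probability tending to one, which proves (a) and (c). From now on $\gamma>0$.

\paragraph{The limiting loss.} With $t_a$ as in \eqref{eq:t} and $t_0\equiv0$, put
\[
\psi=\int t_a\,d\pi(a),\qquad m=1-\gamma\psi\ge1-\gamma .
\]
Fix $\lambda>0$. The Sherman--Morrison formula gives $m_n=1/(1+\xi_n)$, where $\xi_n=x_n^T(A-x_nx_n^T+\lambda I)^{-1}x_n$. The inverse here is independent of $x_n$ and has norm at most $1/\lambda$. By interlacing, its trace is within $1/\lambda$ of $\tr(A+\lambda I)^{-1}$. So (F2), (F3), a union bound and Borel--Cantelli give
\[
\max_n|\xi_n-\xi|\to0\quad\text{almost surely},\qquad\xi=\gamma\int\frac{d\pi(a)}{a+\lambda}=\frac{\gamma(1-\psi)}\lambda .
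\]
The average of the $m_n$ is $1-\tr H/N$, which tends to $m$. Hence $m=1/(1+\xi)$ and $\max_n|m_n-m|\to0$. With $s=1/\lambda$, the identity for $m$ reads
\begin{equation}\label{eq:MP}
s=\frac{\psi}{(1-\psi)(1-\gamma\psi)} .
\end{equation}

Work on the probability-one event on which (F3) holds and this convergence holds for all rational $\lambda$. For large $N$, the functions $m_n(z)=1-\sum_du_{nd}^2t_{s_d^2}(z)$ are uniformly bounded in $C^3[0,1]$. By Arzel\`a--Ascoli, $\max_n\|m_n-m\|_{C^2[0,1]}\to0$. The vector $r$ and its first two $z$-derivatives have norm $O(\|Y\|)$. So, uniformly in $Y$,
\[
\big\|\cL-\|r\|^2/m^2\big\|_{C^2[0,1]}=o(1)\,\|Y\|^2 .
\]
Let $\nu_Y$ be the spectral measure of $K$ at $Y$, so that $\|r\|^2=\int(1-t_a)^2d\nu_Y$. Eventually it is supported on the compact set $\{0\}\cup[a_-/2,2a_+]$. Along any subsequence on which $\nu_Y\to\nu$ weakly, we obtain
\begin{equation}\label{eq:limit}
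\cL\to\cG=R/m^2\quad\text{in }C^2[0,1],\qquad R=\int(1-t_a)^2\,d\nu(a).
\end{equation}
Call $\nu$ \emph{good} if $\cG''>0$ at every zero of $\cG'$ in the closed interval $[0,1]$. If $\nu$ is good, then $\cL$ is eventually quasiconvex along the subsequence. Otherwise, points with $\cL'=0$ and $\cL''\le0$ would accumulate at a point with $\cG'=0$ and $\cG''\le0$.

\paragraph{Proof of (a).} Normalize $\|Y\|=1$. By weak compactness, it suffices to show that every probability measure $\nu$ on $\{0\}\cup[a_-,a_+]$ is good.

At $z=1$ we have $R=\nu(\{0\})$, $R'=0$ and $m'<0$. Stationarity there forces $\nu(\{0\})=0$, and then $\cG''=R''/m^2>0$.

On $[0,1)$, change variables to $s=z/(1-z)\in[0,\infty)$, so that $1-t_a=1/(1+sa)$. At a stationary point, differentiating $R=\cG m^2$ gives $R'=2\cG mm'<0$ and
\begin{equation}\label{eq:gcv}
\frac{m^2\cG''}{|R'|}=\frac{R''}{|R'|}-\frac{|m'|}m-\frac{m''}{|m'|}.
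\end{equation}
We bound the three terms. First,
\[
\frac{R''}{|R'|}=\frac{3\int a^2(1+sa)^{-4}d\nu}{\int a(1+sa)^{-3}d\nu}\ge\frac{3a_-}{1+sa_-}.
\]
Second, $|m'|\le\gamma/(1+sa_-)^2$. Since $\gamma\le a_-$, we also have $m\ge1-\gamma s/(1+sa_-)\ge1/(1+sa_-)$. Thus $|m'|/m\le\gamma/(1+sa_-)$. Third,
\[
\frac{m''}{|m'|}\le\frac2{1+sa_-}\cdot\frac{\int a^2(1+sa)^{-2}d\pi}{\int a(1+sa)^{-2}d\pi}\le\frac{2(1+\gamma)}{1+sa_-}.
\]
The last step holds because reweighting the probability measure $a\,d\pi(a)$ by a nonincreasing function cannot increase its mean. So \eqref{eq:gcv} is at least
\[
\frac{3a_--2-3\gamma}{1+sa_-}=\frac{1-6\sqrt\gamma}{1+sa_-}>0,
\]
and $\nu$ is good. \qed

\paragraph{Proof of (b).} If $\gamma>1/36$, then $a_-<\gamma+2/3$. Since $a_+>\gamma$, we can choose $a\in[a_-,a_+]$ with $\gamma<a<\gamma+2/3$. Let $\nu=(1-p)\delta_0+p\delta_a$. In the variable $s$, we have $\cG(0)=1$ and $\cG'(0)=2(\gamma-pa)$. At $p=\gamma/a\in(0,1)$, equation \eqref{eq:gcv} gives $\cG''(0)=2\gamma(3a-2-3\gamma)<0$. So $\cG(\bar s)<1$ for some $\bar s>0$. Decrease $p$ slightly, so that this persists and $\cG'(0)>0$. Then $\cG$ is not quasiconvex on $(0,\infty)$.

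By (F3), there are indices $d$ with $s_d^2\to a$. Take $Y=\sqrt p\,U_{\cdot d}+\sqrt{1-p}\,e$, where $e$ is a unit vector with $X^Te=0$. Then $\nu_Y\to\nu$, and \eqref{eq:limit} shows that $\cL$ is eventually not quasiconvex. \qed

\paragraph{Proof of (c).} The case $\theta^*=0$, $\sigma=0$ is trivial. After rescaling, $Y=X\theta^*+\sigma\varepsilon/\sqrt N$ with $\|\theta^*\|^2+\sigma^2=1$. It suffices to show that every subsequence has a further subsequence along which $\cL$ is almost surely eventually quasiconvex. So assume $\sigma^2\to v\in[0,1]$.

For each integer $j\ge0$, conditionally on $X$, the moment $Y^TK^jY$ has mean $\theta^{*T}A^{j+1}\theta^*+\sigma^2\tr(K^j)/N$ and variance $O(1/N)$. By (F3) and (F4), along a further subsequence and almost surely,
\[
\nu_Y\to\nu=(1-v)\,a\,\pi(da)+v\big((1-\gamma)\delta_0+\gamma\pi\big).
\]
With derivatives in $s$, this gives $R=(1-v)\psi'+v(m+sm')$. Differentiating \eqref{eq:MP} yields $\psi'=m^2(1-\psi)^2/(1-\gamma\psi^2)$, and then $m+sm'=m^2/(1-\gamma\psi^2)$. Therefore
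\[
\cG=\frac{v+(1-v)(1-\psi)^2}{1-\gamma\psi^2}.
\]
This is the known limiting risk of ridge regression \citep{dw,hastie}, written in terms of $\psi$. The map $z\mapsto\psi$ is a smooth bijection of $[0,1]$ with positive derivative, so we may check goodness in the variable $\psi$. At a stationary point,
\[
(1-\gamma\psi^2)\,\frac{d^2\cG}{d\psi^2}=2(1-v)+2\gamma\cG\ge2(1-v)+2\gamma v>0 .
\]
So $\nu$ is good, which completes the proof. \qed

\end{document}
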